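\documentclass[11pt]{article}
\usepackage{times}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{parskip}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ep}{\widetilde{\mathbb{E}}}
\newcommand{\Eh}{\widehat{\mathbb{E}}_n}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ts}{T^{\star}}
\newcommand{\term}{\widehat{T}_n}
\newcommand{\Lh}{\widehat{L}_n}
\newcommand{\op}{\mathsf{op}}
\newcommand{\sos}{\mathsf{sos},\ell}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}

\title{Sum-of-squares, one box at a time:\\ A short proof of fast rates for agnostic tensor completion}
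\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Foster and Risteski showed that least squares over a sum-of-squares relaxation of the tensor nuclear norm ball predicts as well as an orthogonal rank-$r$ tensor in $(\R^d)^{\otimes 3}$, up to excess risk $\widetilde O(r^2d^{3/2}/n)$, with no low-rank assumption on the data. We give a short proof of their theorem, for the same estimator and for both entrywise and Gaussian measurements.

In place of their analysis of the subgradient of the relaxed norm, we use a three-line sum-of-squares inequality for a box of coordinates, and average it over a random box. The rest of the proof uses only general-purpose probabilistic inequalities. The argument also improves the rate to $\widetilde O(rd^{3/2}/n)$ and lowers the required degree of the relaxation from six to four.
\end{abstract}

\section{Introduction}

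In tensor completion one sees a few entries of a large array and tries to predict the others. Most guarantees assume that the array has low rank, up to centered noise. The \emph{agnostic} formulation drops this assumption, and asks only that the predictions be nearly as good as those of a low-rank benchmark.

Formally, we observe i.i.d.\ copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a pair $(X,Y)\in(\R^d)^{\otimes3}\times\R$. In \emph{tensor completion}, $X=e_i\otimes e_j\otimes e_k$ for a uniformly random triple $(i,j,k)$. In \emph{tensor sensing}, $X$ has independent standard Gaussian entries. The risk and the empirical risk of a tensor $T$ are
\[
L(T)=\E(\ip{T,X}-Y)^2,\qquad \Lh(T)=\frac1n\sum_{t=1}^n(\ip{T,X_t}-Y_t)^2 .
\]
The benchmarks are the \emph{orthogonal} tensors
\begin{equation}\label{eq:orthogonal}
\ts=\sum_{i=1}^r\lambda_i\,u_i\otimes v_i\otimes w_i,\qquad \lambda_i>0,
\end{equation}
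where each of the families $\{u_i\}$, $\{v_i\}$, $\{w_i\}$ is orthonormal. We write $r(\ts)=r$.

\citet{FR} proved that a polynomial-time estimator achieves excess risk $\widetilde O(r^2d^{3/2}/n)$ in both models. Their proof has several layers. It describes subgradients of a degree-six sum-of-squares (SoS) norm, derives a comparison between norms, imports spectral bounds for random tensors, and proves a restricted eigenvalue theorem for each model. This raises two questions, the second of which appears in their conclusion.
\begin{itemize}
\item How much of this machinery does the fast rate need?
\item Is the quadratic dependence on $r$ necessary?
\end{itemize}

\subsection{Our contributions}

We prove the theorem of Foster and Risteski directly, and in a stronger form.

\begin{theorem}[informal]\label{thm:informal}
Let $\term$ minimize $\Lh$ over a ball in the SoS nuclear norm of degree four or more, with an entrywise bound in the case of completion. In both models, with high probability,
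\[
L(\term)-L(\ts)\le\widetilde O\Big(\frac{r(\ts)\,d^{3/2}}{n}\Big)
\]
for all feasible orthogonal tensors $\ts$ on the boundary of the ball.
\end{theorem}

The formal statements are Theorems~\ref{thm:completion} and~\ref{thm:sensing}. At degree six they imply Theorems~5 and~6 of \citet{FR}, which together make up the main result of that paper.\footnote{Theorem numbers refer to the arXiv version.} The proof has three steps.

\textbf{Descent directions.} We bound the correlation of an arbitrary tensor $Z$ with a feasible direction $T-\ts$ by the spectral norm of one explicit matrix built from $Z$ (Theorem~\ref{thm:descent}). This is the main simplification. The earlier proof starts from a degree-six inequality of \citet{PS}, splits tensors along eight projections, treats the resulting terms by cases, and finishes with a flattening inequality of \citet{FL}. We use none of these.

\textbf{Spectral bound.} The matrix is a sum of conditionally independent terms, and symmetry forces their second moments to be multiples of the identity. Its variance can therefore be read off from a trace. The Gaussian case follows from the entrywise case by the central limit theorem.

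\textbf{Localization.} One argument, at one scale, gives the risk bound in both models. It needs neither peeling nor Gordon's inequality.

\subsection{Related work}

The theorem, the estimator, and the plan of combining the geometry of the ball with localization are due to \citet{FR}. We bypass their subgradient and norm comparison theorems and do not reprove them. We also do not treat their computational lower bound. The SoS nuclear norm was introduced for tensor completion by \citet{BM}, who obtained slow rates.

The closest precedent for our geometric step is the work of \citet{PS} on exact completion of incoherent orthogonal tensors from $\widetilde O(rd^{3/2})$ entries. Their degree-four certificates already involve the matrix $\sum_iZ_i\otimes Z_i^\top$, the triples with a repeated index in $[r]$, and the freedom to regroup a monomial of degree four. Subgradients of the unrelaxed nuclear norm were studied by \citet{YZ}, and by \citet{GJL}, who show that this norm decomposes exactly over suitable product subspaces. What we add is the inequality for a single box and the reduction to it. The random partition used in the reduction is the familiar device from decoupling \citep{BT}.

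Matrices of this kind originate in refutation algorithms for random 3-SAT. Bounding them by matrix concentration across slices is an idea used by \citet{HSS} for Gaussian tensors and by \citet{AGK} for 3-XOR, where it replaces the trace method of \citet{BM}. Lemma~\ref{lem:spectral} is a version of that argument. Our localization step combines standard ideas: rescaling in a star-shaped class \citep{BBM}, one-sided control of the quadratic term \citep{Mendelson}, and a negative offset obtained from convexity \citep{LRS}.

\subsection{Preliminaries}

Throughout, $d\ge2$ and $\delta\in(0,1)$. We write $C$ for absolute constants, $a\lesssim b$ for $a\le Cb$, and $\widetilde O$ to hide logarithms. For vectors, $\nrm{\cdot}$ is the Euclidean norm. The operator, Frobenius and largest-entry norms are $\nrm{\cdot}_\op$, $\nrm{\cdot}_F$ and $\nrm{\cdot}_\infty$. The sample average is $\Eh$, and $\eps_1,\dots,\eps_n$ are independent uniform signs, independent of the sample.

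\textbf{Tensor notation.} The \emph{slices} of $Z\in(\R^d)^{\otimes3}$ are the matrices $Z_i=(Z_{ijk})_{j,k}$. A \emph{fiber} is a vector obtained by fixing two indices. We let $Z(y,z)\in\R^d$ have coordinates $y^\top Z_iz$, so that $\ip{Z,x\otimes y\otimes z}=\ip{x,Z(y,z)}$. A set in a subscript, as in $x_I$ or $Z_\Omega$, means that all entries outside the set are replaced by zero. For matrices, $\otimes$ is the Kronecker product.

\section{Descent directions of the sum-of-squares nuclear norm}\label{sec:descent}

\subsection{The sum-of-squares relaxation}

Fix an even integer $\ell\ge4$.

\begin{definition}
A degree-$\ell$ pseudoexpectation on three spheres is a linear functional $\Ep$ on polynomials of degree at most $\ell$ in $x,y,z\in\R^d$ such that $\Ep1=1$, $\Ep f^2\ge0$ whenever $\deg f\le\ell/2$, and
\[
\Ep[\nrm{x}^2q]=\Ep[\nrm{y}^2q]=\Ep[\nrm{z}^2q]=\Ep q\qquad\text{whenever }\deg q\le\ell-2 .
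\]
\end{definition}

Let $\cK_\ell$ be the set of all tensors $\Ep[x\otimes y\otimes z]$. This set is compact and convex, contains the rank-one tensors of unit norm, and is invariant under an orthogonal change of basis in any mode. The \emph{SoS nuclear norm} $\nrm{\cdot}_{\sos}$ is the norm with unit ball $\cK_\ell$.\footnote{The proofs of \citet{FR} use the sphere constraints in this form. Their displayed definition lists only the case $q=1$, which has to be read as shorthand. Indeed, mass $\alpha$ at $(u,v,w)/\sqrt\alpha$ and mass $1-\alpha$ at the origin satisfy that case for unit vectors $u,v,w$, but give the unbounded third moments $\alpha^{-1/2}u\otimes v\otimes w$.}

\subsection{Correlation with a descent direction}

For any tensor $Z$, define
\[
M(Z)=\sum_{i=1}^dZ_i\otimes Z_i^\top,\qquad \kappa(Z)=\nrm{M(Z)}_\op^{1/2}.
\]
The following inequality is our only use of sum-of-squares reasoning.

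\begin{theorem}\label{thm:descent}
Let $\ts$ be orthogonal of rank $r$, and suppose that $\nrm{T}_{\sos}\le\nrm{\ts}_{\sos}$. Then for every tensor $Z$,
\[
\ip{Z,T-\ts}\le29\sqrt r\,\kappa(Z)\,\nrm{T-\ts}_F .
\]
\end{theorem}

Here is the idea. Choose bases in which $\ts$ is diagonal, and put $\Delta=T-\ts$. The $3r$ fibers through the nonzero entries of $\ts$ are handled by Cauchy--Schwarz. On a box $I\times J\times K$ that avoids these fibers, we show that $\Delta$ can correlate with $Z$ only to the extent that $T$ has lost mass on the diagonal:
\begin{equation}\label{eq:box}
\ip{Z_{I\times J\times K},\Delta}\le-\kappa(Z)\sum_{i\le r}\Delta_{iii}.
\end{equation}
A suitable random box covers each entry off the fibers with probability exactly $1/27$, so averaging \eqref{eq:box} finishes the proof. The details are in Appendix~\ref{app:descent}.

\section{Agnostic tensor completion}\label{sec:main}

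Both estimators below minimize a convex quadratic over a set with a semidefinite description of size $d^{O(\ell)}$. For fixed $\ell$, they can be computed to any accuracy $\eta$ in polynomial time \citep{GLS}. Our proof shows that an error of $\eta$ in the empirical risk adds at most $2\eta$ to the bounds.

\subsection{Tensor completion}

\begin{theorem}[Formal version of Theorem~\ref{thm:informal}]\label{thm:completion}
In the completion model, assume $|Y|\le R$ almost surely. Fix $\tau>0$, and let $\term$ minimize $\Lh$ over $\cT=\{T:\nrm{T}_{\sos}\le\tau,\ \nrm{T}_\infty\le R\}$. With probability at least $1-\delta$,
\[
L(\term)-L(\ts)\le CR^2\,\frac{r(\ts)\,d^{3/2}\log^{3/2}d+\log(1/\delta)}{n}
\]
simultaneously for all orthogonal $\ts$ with $\nrm{\ts}_{\sos}=\tau$ and $\nrm{\ts}_\infty\le R$.
\end{theorem}

Since the bound is simultaneous and $L(\ts)$ has coefficient one, this is an exact oracle inequality. Theorem~5 of \citet{FR} is the case $\ell=6$, $n\le d^3$, with $r^2\log^6d$ in place of $r\log^{3/2}d$. As in that theorem, no incoherence is needed, but the radius $\tau$ must equal the norm of the benchmark.

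\subsection{Tensor sensing}

Let $R(T)$ denote the essential supremum of $|\ip{T,X}-Y|$.

\begin{theorem}\label{thm:sensing}
In the sensing model, fix $\tau>0$, and let $\term$ minimize $\Lh$ over $\cT=\{T:\nrm{T}_{\sos}\le\tau\}$. With probability at least $1-\delta$,
\[
L(\term)-L(\ts)\le CR(\ts)^2\,\frac{r(\ts)\,d^{3/2}\log^{1/2}d+\log(1/\delta)}{n}
\]
simultaneously for all orthogonal $\ts$ with $\nrm{\ts}_{\sos}=\tau$, $R(\ts)<\infty$, and $n\ge C\big(r(\ts)d^{3/2}\log^{1/2}d+\log(1/\delta)\big)$.
\end{theorem}

Theorem~6 of \citet{FR} has numerator $r^2d^{3/2}\log^3(d/\delta)$, and $r^2$ in place of $r$ in the condition on $n$.

\textbf{Overview of analysis.} Let $Z=\sum_t\eps_tX_t$ and $\nrm{\Delta}_{L_2}^2=\E\ip{\Delta,X}^2$. Proposition~\ref{prop:local} gives excess risk of order $(\psi+\log(1/\delta))/n$ whenever
\begin{equation}\label{eq:width}
\E\sup\big\{\ip{Z,\Delta}:\Delta\in\cT-\ts,\ \nrm{\Delta}_{L_2}\le\rho\big\}\le\rho\sqrt{n\psi}\qquad\text{for all }\rho>0 .
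\end{equation}
By Theorem~\ref{thm:descent}, verifying \eqref{eq:width} only requires a bound on $\E\nrm{M(Z)}_\op$. Lemma~\ref{lem:spectral} provides one, and yields $\psi=\widetilde O(rd^{3/2})$ in both models.

\section{Conclusion}

The fast rate for agnostic tensor completion follows from a degree-four inequality on boxes and standard concentration. This route also answers the question of \citet{FR} on improving the dependence on the rank. It still relies on orthogonality of the benchmark, and we do not know whether that assumption can be dropped.

\appendix

\section{Preliminaries}

\subsection{Sums of squares}

Write $f\preceq g$ if $g-f$ is a sum of squares of polynomials of degree at most two. This implies $\Ep f\le\Ep g$. If $a,b$ are vectors of such polynomials and $A$ is a real matrix, then
\begin{equation}\label{eq:cs}
2a^\top Ab\preceq\nrm{A}_\op\big(\nrm a^2+\nrm b^2\big).
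\end{equation}
Indeed, when $\nrm A_\op=1$ the difference is $\nrm{a-Ab}^2+\nrm{(\mathrm{Id}-A^\top A)^{1/2}b}^2$.

\subsection{Concentration}

We use the following general inequalities. The first is Theorem~A.1(2) of \citet{CGT}, applied after symmetrization to the Hermitian dilations of the summands.

\begin{fact}[Matrix moment inequality]\label{fact:matrix}
Let $S_t$ be finitely many independent random $m\times m$ matrices, with $m\ge2$. Let $\sigma^2$ be the larger of $\nrm{\sum_t\E S_tS_t^\top}_\op$ and $\nrm{\sum_t\E S_t^\top S_t}_\op$. For $q\in\{2,4\}$,
\[
\Big(\E\Big\|\sum_t(S_t-\E S_t)\Big\|_\op^q\Big)^{1/q}\lesssim\sigma\sqrt{\log m}+\log m\cdot\big(\E\max_t\nrm{S_t}_\op^q\big)^{1/q}.
\]
\end{fact}

The others can be found in \citet[Theorems~11.6, 12.5 and~5.5]{BLM}.

\begin{fact}\label{fact:scalar}
Let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ copies of $\zeta$, let $\cF$ be a countable class of integrable functions containing $0$, and let $W=\sup_{f\in\cF}\sum_t\eps_tf(\zeta_t)$. Let $0\le\lambda\le1$.
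\begin{enumerate}
\item[(i)] \emph{Symmetrization and contraction.} If each $\varphi(\cdot,\zeta)$ is $1$-Lipschitz and vanishes at $0$, then
\[
\E\exp\Big(\frac{\lambda n}2\sup_{f\in\cF}(\E-\Eh)\varphi(f(\zeta),\zeta)\Big)\le\E e^{\lambda W}.
\]
\item[(ii)] \emph{Bousquet's inequality.} If $|f|\le1$ and $\E f^2\le\rho^2$ for all $f\in\cF$, then $\log\E e^{\lambda(W-\E W)}\le\lambda^2(2\E W+n\rho^2)$.
\item[(iii)] \emph{Gaussian concentration.} If $V$ is a $\beta$-Lipschitz function of a standard Gaussian vector, then $\log\E e^{\lambda(V-\E V)}\le\lambda^2\beta^2/2$.
\end{enumerate}
\end{fact}

All our suprema are of continuous functions on compact sets of tensors, so countability is no restriction.

\section{Proofs from Section~\ref{sec:descent}}\label{app:descent}

\begin{lemma}\label{lem:kappa}
The quantity $\kappa(Z)$ is unchanged by an orthogonal change of basis in any mode, and
\begin{equation}\label{eq:kappa}
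\nrm{Z(y,z)}^2\preceq\kappa(Z)^2\nrm y^2\nrm z^2 .
\end{equation}
The operator norm of every slice of $Z$, and the Euclidean norm of every fiber, is at most $\kappa(Z)$.
\end{lemma}

\begin{proof}
A change of basis in the first mode mixes the slices orthogonally, which preserves $M(Z)$ by bilinearity. A change in the other modes replaces $Z_i$ by $UZ_iV^\top$, and hence $M(Z)$ by $(U\otimes V)M(Z)(V\otimes U)^\top$. Next, $\nrm{Z(y,z)}^2=(y\otimes z)^\top M(Z)(z\otimes y)$, so \eqref{eq:kappa} follows from \eqref{eq:cs}. Evaluating \eqref{eq:kappa} gives $|\ip{Z,x\otimes y\otimes z}|\le\kappa(Z)$ for all unit vectors $x,y,z$, which implies the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:descent}]
By Lemma~\ref{lem:kappa} and scaling, we may assume that $\kappa(Z)=1$ and that $u_i=v_i=w_i=e_i$ in \eqref{eq:orthogonal}. Put $\Delta=T-\ts$ and $\tau=\sum_i\lambda_i$. The triangle inequality gives $\nrm{\ts}_{\sos}\le\tau$, so $T=\tau\,\Ep[x\otimes y\otimes z]$ for some pseudoexpectation $\Ep$.

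\emph{One box.} Let $I,J,K\subseteq[d]$ be such that no element of $[r]$ lies in two of them. Put $I_0=I\cap[r]$ and $p=\sum_{i\le r}y_iz_ie_i$. Splitting $x$ as $(x-p)+p$, we get
\begin{align*}
2\ip{Z,x_I\otimes y_J\otimes z_K}
&=2\ip{(x-p)_I,Z(y_J,z_K)}+2\sum_{i\in I_0}(z_iy_J)^\top Z_i\,(y_iz_K)\\
&\preceq\nrm{x-p}^2+\nrm{y_J}^2\nrm{z_K}^2+\nrm{y_J}^2\nrm{z_{I_0}}^2+\nrm{y_{I_0}}^2\nrm{z_K}^2\\
&\preceq\nrm{x-p}^2+\nrm y^2\nrm z^2-\nrm p^2 .
\end{align*}
The second line applies \eqref{eq:cs} to each term, and then uses \eqref{eq:kappa} and $\nrm{Z_i}_\op\le1$. For the third line, note that the three products are the sums of $y_j^2z_k^2$ over the rectangles $J\times K$, $J\times I_0$ and $I_0\times K$. These rectangles are disjoint, and they contain no pair $(i,i)$ with $i\le r$.

The last line equals $\nrm x^2+\nrm y^2\nrm z^2-2\sum_{i\le r}x_iy_iz_i$. Apply $\frac\tau2\Ep$, using $\Ep\nrm x^2=\Ep[\nrm y^2\nrm z^2]=1$. Since $\ts$ vanishes on the box, we obtain
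\begin{equation}\label{eq:onebox}
\ip{Z_{I\times J\times K},\Delta}\le\tau-\sum_{i\le r}T_{iii}=-\sum_{i\le r}\Delta_{iii}\le\sqrt r\,\nrm\Delta_F .
\end{equation}

\emph{Averaging.} Let $\Omega\subseteq[d]^3$ consist of the triples in which no element of $[r]$ is repeated. Choose a box at random as follows, with all choices independent. Each $i\le r$ joins exactly one of $I,J,K$, chosen uniformly. Each $i>r$ joins each of the three sets separately with probability $1/3$. A triple lies in $I\times J\times K$ with probability $1/27$ if it belongs to $\Omega$, and with probability zero otherwise. Averaging \eqref{eq:onebox} therefore gives
\[
\ip{Z_\Omega,\Delta}\le27\sqrt r\,\nrm\Delta_F .
\]
The complement of $\Omega$ is covered by the $3r$ fibers $(\cdot,i,i)$, $(i,\cdot,i)$ and $(i,i,\cdot)$ with $i\le r$. Hence $\nrm{Z-Z_\Omega}_F\le\sqrt{3r}$ by Lemma~\ref{lem:kappa}, and $\ip{Z,\Delta}\le(27+\sqrt3)\sqrt r\,\nrm\Delta_F$.
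\end{proof}

\section{Proofs from Section~\ref{sec:main}}

We first prove a general risk bound, then bound the matrix $M(Z)$, and finally combine the two with Theorem~\ref{thm:descent}.

\subsection{An agnostic generalization bound}

Fix a compact convex set of tensors $\cT$ and a benchmark $\ts\in\cT$. Write $\xi=\ip{\ts,X}-Y$ and $\Delta(X)=\ip{\Delta,X}$.

\begin{proposition}\label{prop:local}
Assume \eqref{eq:width}, and let $h=\psi+\log(2/\delta)$. Suppose that $|\xi|\le B$ almost surely for some $B>0$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $|\Delta(X)|\le B$ almost surely, for all $\Delta\in\cT-\ts$;
\item[(b)] $X$ is standard Gaussian and $n\ge10^6h$.
\end{enumerate}
Then with probability at least $1-\delta$, every $T\in\cT$ with $\Lh(T)\le\min_\cT\Lh+\eta$ satisfies
\[
L(T)-L(\ts)\le2\cdot10^4B^2h/n+2\eta .
\]
\end{proposition}

\begin{proof}
Rescale $\cT$ and $Y$ so that $B=1/2$. This does not affect $\psi$. Set
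\[
\rho=100\sqrt{h/n},\qquad D=\{\Delta\in\cT-\ts:\nrm\Delta_{L_2}\le\rho\},\qquad W=\sup_{\Delta\in D}\sum_t\eps_t\Delta(X_t).
\]

\emph{Deviations on $D$.} We have $n\rho^2=10^4h$, and $\E W\le100h$ by \eqref{eq:width}. It follows that $\E e^{W/100}\le e^{3h}$. In case (a) this is Fact~\ref{fact:scalar}(ii). In case (b) it is Fact~\ref{fact:scalar}(iii), since $W$ is a $\rho\sqrt n$-Lipschitz function of the standard Gaussian tensor $n^{-1/2}\sum_t\eps_tX_t$.

Let $\varphi(u)$ be either $\xi u$ or $\min\{u^2,1/4\}$. Both are $1$-Lipschitz, so Fact~\ref{fact:scalar}(i) with $\lambda=1/100$ and Markov's inequality give
\[
\mathbb P\Big(\sup_{\Delta\in D}(\E-\Eh)\varphi(\Delta(X))>\frac{\rho^2}{10}\Big)\le e^{3h-5h}\le\frac\delta2 .
\]
In case (a) the truncation at $1/4$ has no effect. In case (b) we use $0\le u^2-\min\{u^2,1/4\}\le u^4$, together with $\E\Delta(X)^4\le3\rho^4\le0.03\rho^2$, which holds because $\rho\le1/10$. In either case, with probability at least $1-\delta$,
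\begin{equation}\label{eq:deviations}
(\E-\Eh)[\xi\Delta(X)]\le\frac{\rho^2}{10}\quad\text{and}\quad(\E-\Eh)[\Delta(X)^2]\le\frac{\rho^2}{6}\qquad\text{for all }\Delta\in D .
\end{equation}

\emph{Excess risk.} Now let $\Delta=T-\ts$. The midpoint of $T$ and $\ts$ is feasible, so
\[
\Eh\big[\xi\Delta(X)+\tfrac34\Delta(X)^2\big]=\Lh(T)-\Lh\big(\tfrac12(T+\ts)\big)\le\eta .
\]
Since $L(T)-L(\ts)=\E[2\xi\Delta(X)+\Delta(X)^2]$, this gives
\[
L(T)-L(\ts)\le2\eta+2(\E-\Eh)[\xi\Delta(X)]+\tfrac32(\E-\Eh)[\Delta(X)^2]-\tfrac12\nrm\Delta_{L_2}^2 .
\]
Let $s=\max\{1,\nrm\Delta_{L_2}/\rho\}$. By convexity, $\Delta/s\in D$. So by \eqref{eq:deviations}, the two deviation terms add up to at most
\[
\Big(\frac s5+\frac{s^2}4\Big)\rho^2\le\frac{s^2\rho^2}2=\frac12\max\{\rho^2,\nrm\Delta_{L_2}^2\}.
\]
Hence $L(T)-L(\ts)\le2\eta+\rho^2/2$, which is the claim.
\end{proof}

\subsection{Spectral bound for random measurements}

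\begin{lemma}\label{lem:spectral}
Let $Z=\sum_{t\le n}\eps_t\,e_{i_t}\otimes e_{j_t}\otimes e_{k_t}$, where the triples are independent and uniform and $n\ge d$. Let $G$ be a standard Gaussian tensor. Then
\[
\E\kappa(Z)^2\lesssim\frac{n\sqrt{\log d}}{d^{3/2}}+\log^3d,\qquad\E\kappa(G)^2\lesssim d^{3/2}\sqrt{\log d}.
\]
\end{lemma}

\begin{proof}
\emph{The largest slice.} Put $A_t=\eps_te_{j_t}e_{k_t}^\top$, so that $Z_i=\sum_{t:i_t=i}A_t$. Then $H=\max_i\nrm{Z_i}_\op$ is the norm of the block diagonal matrix $\sum_te_{i_t}e_{i_t}^\top\otimes A_t$. These summands are independent, centered and of norm one, with $\sigma^2=n/d^2$. Fact~\ref{fact:matrix} with $q=4$ gives
\begin{equation}\label{eq:slice}
(\E H^4)^{1/2}\lesssim\frac{n\log d}{d^2}+\log^2d .
\end{equation}

\emph{Summing over slices.} Let $\E'$ denote expectation given $i_1,\dots,i_n$, and let $n_i=|\{t:i_t=i\}|$. The matrices $S_i=Z_i\otimes Z_i^\top$ are conditionally independent, and $\max_i\nrm{S_i}_\op=H^2$. Cross terms have mean zero, so
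\[
\E'M(Z)=\sum_t\E[A_t\otimes A_t^\top]=\frac n{d^2}\sum_{j,k}e_je_k^\top\otimes e_ke_j^\top .
\]
This is $n/d^2$ times a permutation matrix.

The conditional law of $Z_i$ is invariant under $Z_i\mapsto UZ_iV^\top$ for all signed permutation matrices $U,V$. Therefore $\E'S_iS_i^\top=\E'[Z_iZ_i^\top\otimes Z_i^\top Z_i]$ is invariant under conjugation by $U\otimes V$. Sign changes force it to be diagonal, and permutations force its diagonal to be constant. Its trace is
\[
\E'\nrm{Z_i}_F^4=n_i^2+2\sum_{\substack{s\ne t\\ i_s=i_t=i}}\E\ip{A_s,A_t}^2\le3n_i^2,
\]
so its norm is at most $3n_i^2/d^2$. The same holds for $\E'S_i^\top S_i$. Fact~\ref{fact:matrix} with $q=2$ now gives
\[
\E'\nrm{M(Z)}_\op\lesssim\frac n{d^2}+\frac{\sqrt{\log d}}d\Big(\sum_in_i^2\Big)^{1/2}+\log d\cdot(\E'H^4)^{1/2}.
\]
Take expectations, using Jensen's inequality, \eqref{eq:slice}, and $\E\sum_in_i^2\le n+n^2/d\le2n^2/d$. Since $\log^{3/2}d\lesssim\sqrt d$, the first claim follows.

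\emph{Gaussian tensors.} Fix $d$ and let $n\to\infty$. By the central limit theorem, $\sqrt{d^3/n}\,Z$ converges in distribution to $G$. The function $\kappa^2$ is continuous, nonnegative and homogeneous of degree two. Fatou's lemma thus gives
\[
\E\kappa(G)^2\le\liminf_{n\to\infty}\frac{d^3}n\,\E\kappa(Z)^2\lesssim d^{3/2}\sqrt{\log d}.\qedhere
\]
\end{proof}

\subsection{Proofs of main results}

It suffices to prove each theorem for one fixed benchmark. To see this, note that each asserts $L(\term)\le b$ with probability at least $1-\delta$, where $b$ is the infimum over benchmarks of $L(\ts)$ plus the error term. The number $b$ is deterministic. The bound for a fixed benchmark gives $\mathbb P(L(\term)\le b')\ge1-\delta$ for every $b'>b$, and we may let $b'\downarrow b$.

So fix a benchmark $\ts$, of rank $r\ge1$, and let $Z=\sum_t\eps_tX_t$. Since $\nrm{\ts}_{\sos}=\tau$, Theorem~\ref{thm:descent} applies to every $T\in\cT$.

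\begin{proof}[Proof of Theorem~\ref{thm:completion}]
We always have $L(\term)\le4R^2$, so we may assume $n\ge2d^{3/2}\log^{3/2}d$. Lemma~\ref{lem:spectral} then gives $\E\kappa(Z)^2\lesssim nd^{-3/2}\log^{3/2}d$. In this model $\nrm\Delta_F=d^{3/2}\nrm\Delta_{L_2}$, so by Theorem~\ref{thm:descent} the left side of \eqref{eq:width} is at most $29\sqrt r\,d^{3/2}\rho\,\E\kappa(Z)$. Thus \eqref{eq:width} holds with $\psi=Crd^{3/2}\log^{3/2}d$. Apply Proposition~\ref{prop:local}(a) with $B=2R$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sensing}]
Here $\nrm\Delta_F=\nrm\Delta_{L_2}$, and $Z$ has the law of $\sqrt n\,G$. Theorem~\ref{thm:descent} and Lemma~\ref{lem:spectral} give \eqref{eq:width} with $\psi=Crd^{3/2}\log^{1/2}d$. Apply Proposition~\ref{prop:local}(b) with any $B>R(\ts)$, and let $B\downarrow R(\ts)$.
\end{proof}

\end{document}
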